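# Exact Moment-Query Minimax Risk of Sufficient Dimension Reduction under Unknown Smooth Designs at Linear Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse regression can estimate a dimension reduction subspace from a sample proportional to the ambient dimension $p$, but it needs the linearity condition. We determine what can be achieved at this sample size when the design is unknown. The structural dimension $d$ is fixed. The design has a positive density whose log-Hessian is bounded below, a second-moment matrix at most the identity, and bounded twelfth moments. For every conditional law of the response, we express the worst-case subspace error through a variational problem over distributions in dimension at most $2d$. For bounded responses we do the same for the excess prediction risk. One estimator comes within any fixed margin of both values with $O(p)$ observations and $O(p^3)$ operations, with non-explicit constants. If the moment bound is large enough, these values cannot be improved at sample sizes up to $p^{3/2-\varepsilon}$ by polynomially many statistical queries and weighted covariance queries. The formula yields sharp thresholds. In this query model, for instance, the link $\cos(az)$ with Gaussian noise is learnable at linear sample size under all such designs exactly when $0<|a|\le\pi$.

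## 1 Introduction

Sufficient dimension reduction (SDR) looks for a matrix $\mathbf B_*\in\mathbb R^{p\times d}$ such that a response $Y$ depends on $X\in\mathbb R^p$ only through $\mathbf B_*^\top X$. For fixed $d$ the target has $O(p)$ parameters, so one hopes to estimate it efficiently from $O(p)$ observations.

The two classical families of methods each fall short of this. Inverse regression works at that sample size (Lin et al., 2018), but it is biased in general unless certain conditional means of $X$ are linear. Local regression methods such as MAVE (Xia et al., 2002) allow general designs, but their guarantees start from smoothing in $\mathbb R^p$. Pautrel and Portier (2026) propose SMAVE, which starts at random and localizes only along its current $d$-dimensional projection. Their experiments suggest that projected localization might combine the strengths of both families. Their convergence theorems concern stationary points for frozen neighborhoods, and leave this possibility open.

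We ask how much of the subspace, and how much of the regression function, can be recovered at linear sample size without knowing the design. The answer is governed by one obstruction, which we call a *mask*. It is a low-dimensional distribution under which part of the index is invisible to first and second inverse moments, even after the other part has been found.

**Contributions.** All results are for fixed $d$ and the designs of Assumption 2.1.

1. **An exact formula.** For every measurable response model, the minimax subspace error of moment-query algorithms is asymptotically a supremum over masks. So is the prediction risk, for bounded responses. This holds throughout $p\ll n\le p^{3/2-\varepsilon}$, in the limit of a large moment bound (Theorem 2.4).
2. **One optimal estimator.** A search over $d$-dimensional projections attains both values for every response model. It has one resolution parameter, which must be large enough. When the subspace value is zero, it is consistent without linearity or constant variance conditions (Corollary 2.5).
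3. **Sharp thresholds.** We locate the exact transitions for cosine links and for a family of intersections of two halfspaces (Propositions 5.2 and 5.3).

The estimator establishes what is achievable. Its constants are far too large for practical use, and we do not analyze SMAVE itself.

**Organization.** Section 2 gives the model and the main theorem, and Section 3 discusses earlier work. Section 4 describes the algorithm and Section 5 treats examples. Proofs are in the appendices.

## 2 From Unknown Designs to a Low-Dimensional Problem

### 2.1 Sufficient Dimension Reduction

We write $\|\cdot\|$ for the Euclidean and operator norms, $P_V$ for the orthogonal projection onto $V$, and $\mathrm{St}(p,d)$ for the $p\times d$ matrices with orthonormal columns. For $\beta\ge1$, let $\mathcal D_\beta$ be the set of positive probability densities $\nu$, in any dimension, such that $\log\nu(w)+\beta\|w\|^2/2$ is convex.

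**Assumption 2.1 (Design).** The density of $X$ belongs to $\mathcal D_\beta$, $\mathbb E[XX^\top]\preceq I_p$, and $\mathbb E(u^\top X)^{12}\le M$ for every unit vector $u$.

For $\beta=1$ only the standard Gaussian qualifies (Lemma A.1). Larger $\beta$ allows $X_0+\beta^{-1/2}G$, where $G$ is standard Gaussian and $X_0$ is any independent vector for which the moment bounds hold. No symmetry, independence or log-concavity is assumed.

**Assumption 2.2 (Response).** There are $\mathbf B_*\in\mathrm{St}(p,d)$ and a Markov kernel $K$ from $\mathbb R^d$ to $\mathbb R$ such that $Y\mid X\sim K(\cdot\mid\mathbf B_*^\top X)$.

Let $\mathcal P_p(K,\beta,M)$ be the set of laws of $(X,Y)$ satisfying both assumptions. We use two losses:
$$
\ell_{\rm sub}(\widehat V)=\|(I_p-P_{\widehat V})\mathbf B_*\|_F^2,\qquad
\ell_{\rm pred}(\widehat g)=\mathbb E\big(\widehat g(X)-f(\mathbf B_*^\top X)\big)^2 .
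$$
Here $\widehat V$ is a subspace of dimension at most $\sqrt p$, and $f(z)=\int y\,K(dy\mid z)$. **Every statement about prediction assumes $Y\in[0,1]$**, and $\widehat g$ takes values in $[0,1]$.

### 2.2 Moment Queries

Write $\tilde X=(1,X)\in\mathbb R^{p+1}$. A *moment query at sample size $n$* is a measurable function $\phi:\mathbb R^p\times\mathbb R\to[0,1]$. With $\mu=\mathbb E\phi(X,Y)$, an *admissible answer* consists of:

- a number within $\max\{1/n,\sqrt{\mu(1-\mu)/n}\}$ of $\mu$;
- a symmetric matrix within $\sqrt{p/n}$ of $\mathbb E[\phi\tilde X\tilde X^\top]$ in operator norm.

Queries may be adaptive and randomized, and computation between them is unrestricted. The first item is the usual statistical query oracle (Feldman et al., 2017). The second supplies weighted covariances, such as the slice covariances of inverse regression. We add it because scalar queries do not capture spectral methods at the right sample size (Dudeja and Hsu, 2021).

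### 2.3 Masks and the Minimax Risk

**Definition 2.3 (Mask).** A $\beta$-mask for $K$ consists of an integer $0\le r\le d$, a matrix $\Lambda=(\Lambda_1,\Lambda_2)\in\mathbb R^{d\times(d+r)}$ with $\Lambda\Lambda^\top=I_d$, and random variables $(\omega,U,N,Y)$ with the following properties.

1. The variable $\omega$ takes finitely many values. Given $\omega$, the vector $W=(U,N)\in\mathbb R^d\times\mathbb R^r$ has a density in $\mathcal D_\beta$.
2. $\mathbb E[WW^\top]\preceq I$ and $\mathbb E\|W\|^{12}<\infty$.
3. Given $(\omega,W)$, the law of $Y$ is $K(\cdot\mid Z)$, where $Z=\Lambda_1U+\Lambda_2N$.
4. For some matrices $\Sigma_\omega$,
$$
\mathbb E[N\mid\omega,U,Y]=0,\qquad \mathbb E[NN^\top\mid\omega,U,Y]=\Sigma_\omega. \tag{1}
$$

Taking suprema over all $\beta$-masks, define
$$
\mathsf V_{\rm sub}(K,\beta)=\sup\|\Lambda_2\|_F^2,\qquad
\mathsf V_{\rm pred}(K,\beta)=\sup\mathbb E\big(f(Z)-\mathbb E[Y\mid\omega,U]\big)^2 .
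$$
Masks with $r=0$ always exist and contribute zero. Neither quantity involves $p$, $n$ or $M$.

**Theorem 2.4 (Exact minimax risk).** Fix $d$, $K$, $\beta\ge1$ and $\delta>0$.

(i) For every $M$ and every sufficiently large resolution $R$, there is a constant $C$ such that the following holds when $p\ge C$ and $n\ge Cp$. For every law in $\mathcal P_p(K,\beta,M)$ and all admissible answers, Algorithm 1 makes at most $C$ queries and returns $\widehat V,\widehat g$ with $\dim\widehat V\le\min(C,\sqrt p)$ and
$$
\ell_{\rm sub}(\widehat V)\le\mathsf V_{\rm sub}(K,\beta)+\delta,\qquad
\ell_{\rm pred}(\widehat g)\le\mathsf V_{\rm pred}(K,\beta)+\delta .
$$
Run on $n$ independent observations instead, it satisfies these bounds with probability at least $1-\delta$ and uses at most $Cp^3$ arithmetic operations.

(ii) There is $M$ such that the following holds for every $\varepsilon\in(0,1/2)$, all large $p$ and all $n\le p^{3/2-\varepsilon}$. For any algorithm making at most $\exp(p^{\varepsilon/12})$ queries, some law in $\mathcal P_p(K,\beta,M)$ and some admissible answers give
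$$
\mathbb E\,\ell_{\rm sub}(\widehat V)\ge\mathsf V_{\rm sub}(K,\beta)-\delta .
$$
The same statement holds for $\ell_{\rm pred}$ and $\mathsf V_{\rm pred}$.

**Corollary 2.5 (Consistency).** If $\mathsf V_{\rm sub}(K,\beta)=0$, then in the setting of (i) the algorithm also returns $\widehat{\mathbf B}\in\mathrm{St}(p,d)$ with $\|(I_p-\mathbf B_*\mathbf B_*^\top)\widehat{\mathbf B}\|_F^2\le\delta$. If $\mathsf V_{\rm sub}(K,\beta)>0$ and $M$ is large enough, no algorithm covered by (ii) is uniformly consistent for this loss.

**Interpretation.** In a mask, $U$ is the part of the index already found, $N$ is the missing part, and $\omega$ labels a subpopulation. Condition (1) says that the first two inverse moments of $N$ carry no signal within any subpopulation. The theorem says that nothing worse happens in high dimension. In particular, nearly least favorable designs are Gaussian mixtures outside at most $2d$ directions.

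**Remark 2.6 (Central mean subspace).** Suppose only that $Y\in[0,1]$ and $\mathbb E[Y\mid X]=f(\mathbf B_*^\top X)$. Theorem 2.4 then holds with $K(\cdot\mid z)=\mathrm{Bernoulli}(f(z))$. For (i), replace $Y$ by a Bernoulli draw with mean $Y$. For (ii), the Bernoulli model is a special case.

## 3 Related Work

**Inverse regression.** SIR (Li, 1991) and SAVE (Cook and Weisberg, 1991) use the moments in (1), without $U$ and $\omega$. Hall and Li (1993) show that linearity holds approximately for most directions. Cook and Nachtsheim (1994) reweight the design toward ellipticity. We also reweight, but our guarantee covers every direction and does not require ellipticity to be reached.

**Local regression.** Refined MAVE (Xia et al., 2002) and structural adaptation (Hristache et al., 2001; Dalalyan et al., 2008) give rates for fixed $p$. From them and from Pautrel and Portier (2026) we take the idea of conditioning on the current projection. Our selection step is a histogram version of the MAVE criterion.

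**Gaussian and related designs.** The closest results concern Gaussian predictors. Troiani et al. (2024) describe what is weakly learnable at linear sample size. Damian et al. (2025) determine the sample exponent of every Gaussian multi-index model in the low-degree framework. When $\beta=1$ and $\Lambda_2\Lambda_2^\top$ is a projection, (1) is their obstruction at order two. Growing a subspace from conditional moments also appears in Chen and Meka (2020), Chen et al. (2020) and Diakonikolas et al. (2025).

Latourelle-Vigeant and Misiakiewicz (2026) treat spherically symmetric designs. Diakonikolas et al. (2026) give robust learners for log-concave designs, with polynomial dependence on $p$. Theorem 2.4 addresses only the linear regime, but it gives the value of the risk over a class with neither structure. The new difficulty is that conditional covariances may differ in a constant fraction of all directions, so their leading eigenvectors need not be informative.

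**Proof techniques.** The energy increment in Proposition 4.1 follows regularity arguments of Frieze and Kannan (1999) and Trevisan et al. (2009). The lower bound builds on the hidden-direction construction of Diakonikolas et al. (2017). Diakonikolas et al. (2023) removed its finite chi-square requirement. We extend it to mixtures with different covariances and to matrix answers.

## 4 The Algorithm

Fix an integer $R\ge1$. Let $\Psi$ consist of the functions $\cos(\xi^\top u+\tau y)$ and $\sin(\xi^\top u+\tau y)$ with $(\xi,\tau)\in2^{-R}\mathbb Z^{d+1}\cap[-R,R]^{d+1}$. Set
$$
\eta=1/R,\qquad T=|\Psi|\eta^{-4},\qquad k=(T/\eta)^2,\qquad \lambda=\eta/\sqrt k .
$$
We assume $p\ge k$, which implies $p\ge2d$. Let $\mathcal C_R$ partition $\mathbb R^d$ into the dyadic cubes of side $2^{-R}$ in $[-R,R)^d$ and the complement of that box.

### 4.1 Reweighting by Slowly Varying Features

If a conditional moment matrix has few large eigenvalues, we record their eigenvectors. If it has many, the squared norm of the corresponding projection is informative and changes very little along any fixed direction. We use it to split the population.

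Given $\mathbf Q\in\mathrm{St}(p,d)$, the procedure $\mathrm{Split}(\mathbf Q)$ evaluates each $\psi\in\Psi$ at $(\mathbf Q^\top X,Y)$. It starts from $w_\emptyset=1$. At level $l=0,\dots,T-1$ it holds weights $w_\omega(x)$, indexed by $\omega\in\{+,-\}^l$, which sum to one. For $\psi\in\Psi$ and signs $s=(s_\omega)$, define
$$
c_{\psi,\omega}=\frac{\mathbb E[w_\omega\psi]}{\mathbb E w_\omega},\qquad
a_{\psi,s}=\sum_\omega s_\omega w_\omega(\psi-c_{\psi,\omega}),
$$
$$
\mathbf M_{\psi,s}=\mathbb E[a_{\psi,s}\tilde X\tilde X^\top],\qquad
\mu_s=\sum_\omega s_\omega\mathbb E[w_\omega X].
$$
Each level has three steps.

1. Estimate every $\mathbf M_{\psi,s}$ and $\mu_s$ within $\eta$. The matrix estimates are symmetric, with $\widehat{\mathbf M}_{\psi,-s}=-\widehat{\mathbf M}_{\psi,s}$, and $\|\widehat\mu_s\|\le1$.
2. Record every $\widehat\mu_s$. Also record $k$ orthonormal leading eigenvectors of every $\widehat{\mathbf M}_{\psi,s}$, with their first coordinate deleted.
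3. Choose $(\psi,s)$ for which the $k$-th largest eigenvalue is greatest, and let $\Pi$ project onto its $k$ leading eigenvectors. Put
$$
h_l(x)=\tfrac12\min\{\eta\|\Pi\tilde x\|^2/k,\,1\},\qquad w_{\omega\pm}=w_\omega\,(1\pm h_l)/2 .
$$

Let $\mathcal V(\mathbf Q)$ consist of all recorded vectors and the columns of $\mathbf Q$. Its elements have norm at most one.

**Proposition 4.1 (Regularity).** Under Assumption 2.1, some level $l<T$ has the following properties. For all $x,x'$,
$$
\sum_\omega|w_\omega(x)-w_\omega(x')|\le\eta\|x-x'\|. \tag{2}
$$
For all $\psi\in\Psi$ and all unit vectors $b\in\mathbb R^p$ and $\tilde u\in\mathbb R^{p+1}$,
$$
\sum_\omega\big|\mathbb E[w_\omega b^\top X]\big|+\sum_\omega\big|\mathbb E[w_\omega(\psi-c_{\psi,\omega})(b^\top X)(\tilde u^\top\tilde X)]\big|
\le C\Big(\eta+\sqrt k\max_{v\in\mathcal V(\mathbf Q)}|v^\top b|\Big), \tag{3}
$$
where $C$ depends only on $M$.

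### 4.2 Search over Projections

**Algorithm 1.**

1. Generation $0$ contains the single candidate $\mathbf A=0\in\mathbb R^{p\times d}$.
2. For each candidate $\mathbf A$ in generations $0,\dots,d/\lambda^2$, choose $\mathbf Q\in\mathrm{St}(p,d)$ whose span contains that of $\mathbf A$, and run $\mathrm{Split}(\mathbf Q)$. The children of $\mathbf A$ are $\mathbf A\pm\lambda ve_i^\top$ for $v\in\mathcal V(\mathbf Q)$ and $i\le d$.
3. Let $\widehat V$ be the span of all visited frames $\mathbf Q$.
4. Minimize $\sum_\omega\mathbb E[w_\omega(X)(Y-m_\omega(\mathbf Q^\top X))^2]$ to within $\eta$. The minimum is over visited frames, levels, and functions $m_\omega$ with values in $[0,1]$ that are constant on the cells of $\mathcal C_R$. Return $\widehat g(x)=\sum_\omega w_\omega(x)m_\omega(\mathbf Q^\top x)$.
5. Enumerate the functions $\cos\tau y$ and $\sin\tau y$, for dyadic $\tau$, as $\varphi_1,\varphi_2,\dots$. Let $\widehat{\mathbf B}$ be a visited frame minimizing $\sum_{j\le R}2^{-j}\min_m\mathbb E(\varphi_j(Y)-m(\mathbf Q^\top X))^2$ to within $\eta$. Here $m$ takes values in $[-1,1]$ and is constant on cells.

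We have $w_\omega\ge4^{-T}$. Hence every quantity to be estimated is a Lipschitz function of finitely many matrices $\mathbb E[\phi\tilde X\tilde X^\top]$. Their number and the Lipschitz constants depend only on $(R,d)$. Admissible answers therefore give the stated accuracies once $n/p$ is large. With data, we use a fresh block of $O(p)$ observations for each query (Lemma A.2). Each query and eigendecomposition costs $O(p^3)$ operations.

### 4.3 Outline of the Analysis

Some branch moves closer to $\mathbf B_*$ until the remaining error is almost orthogonal to all recorded vectors. At that point (3) is an approximate form of (1). By (2), the weights hardly depend on the $2d$ relevant coordinates, so reweighting preserves the class $\mathcal D_\beta$ up to a small error. A limit as $R\to\infty$ is then an exact mask, which bounds both losses.

Conversely, any mask can be placed along a random direction of a Gaussian background with covariance $\Sigma_\omega$. Moment queries cannot find this direction.

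## 5 Examples

In Propositions 5.1 and 5.2, $Y=f(Z)+\xi$ with independent centered Gaussian noise $\xi$, possibly of variance zero.

**Proposition 5.1 (A test on the link).** Let $f$ be continuous, and suppose $\mathsf V_{\rm sub}(K,\beta)>0$ for some $\beta$. Then there is a subspace $E\ne\{0\}$ of $\mathbb R^d$ with the following property. For every $z\in E^\perp$, each value of $f$ on $z+E$ is attained on $z+E$ within distance $\sqrt{\dim E}$ of $z$.

None of the five benchmark links of Pautrel and Portier (2026) has this property (Appendix D.1). They are therefore all learnable at linear sample size under every design in Assumption 2.1.

**Proposition 5.2 (Cosine link).** Let $d=1$ and $f(z)=\cos(az)$ with $a>0$.

(i) If $a\le\pi$, then $\mathsf V_{\rm sub}=0$ for every $\beta$.

(ii) If $a>\pi$, then $\mathsf V_{\rm sub}=1$ for every $\beta\ge(1-\pi^2/a^2)^{-1}$.

**Proposition 5.3 (Two halfspaces).** Let $d=2$ and $Y=\mathbf 1\{Z_1>-a,\ Z_2>-a\}$.

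(i) If $a\le0$ or $a\ge1/\sqrt2$, then $\mathsf V_{\rm sub}=\mathsf V_{\rm pred}=0$ for every $\beta$.

(ii) If $0<a<1/\sqrt2$, then $\mathsf V_{\rm sub}=2$ and $\mathsf V_{\rm pred}=1/4$ for all large $\beta$.

In the last case, no algorithm covered by Theorem 2.4(ii) asymptotically improves on the constant predictor $1/2$ in the worst case, although the labels are noiseless.

## 6 Conclusion

For smooth designs and fixed $d$, the performance of moment-query algorithms at linear sample size reduces to a problem in dimension at most $2d$. Failure of the linearity condition can always be corrected, except to the extent that the design can form a mask.

Three questions remain. The first is to make the constants explicit and to find out whether a stochastic gradient method such as SMAVE can reach these values. The second is to treat compactly supported designs. The third is to determine the risk beyond $n=p^{3/2}$, where higher moments of the design become visible.

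## A Background on Densities and Moment Estimation

**Lemma A.1.** Let $\nu\in\mathcal D_\beta$ be a density on $\mathbb R^j$.

(i) $\nu\le(\beta/2\pi)^{j/2}$.

(ii) The class $\mathcal D_\beta$ is closed under mixtures, and under conditioning and marginalization in orthonormal coordinates.

(iii) If $\nu$ has finite second moments, its variance in every unit direction is at least $1/\beta$. Equality forces that marginal to be Gaussian.

(iv) For each $t$, the set $\{\nu\in\mathcal D_\beta:\int\|w\|^{12}\nu\le t\}$ is compact for the norm $\|\nu\|_*=\int(1+\|w\|^2)|\nu|$.

*Proof.* (i) By convexity, for each $w$ there is a vector $a$ with $\nu(w+v)\ge\nu(w)e^{a^\top v-\beta\|v\|^2/2}$ for all $v$. Integrate over $v$.

(ii) Convexity is preserved on affine slices. Mixtures of log-convex functions are log-convex by Hölder's inequality, and here they are finite by (i). A marginal is a mixture of conditionals.

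(iii) By (ii), take $j=1$ and write $\nu=e^{\varphi(x)-\beta x^2/2}$. Let $\mu$ be the mean and $c$ a subgradient of $\varphi$ at $\mu$. Almost everywhere,
$$
(x-\mu)\nu'(x)\ge(x-\mu)(c-\beta x)\nu(x).
$$
Integrate by parts over growing intervals at whose endpoints $|x|\nu(x)\to0$. This gives $-1\ge-\beta\operatorname{Var}(\nu)$. Equality forces $\varphi'=c$ almost everywhere.

(iv) Midpoint convexity gives $\nu(y)^2\le\nu(w)\nu(2y-w)e^{\beta\|y-w\|^2}$. Integrate $y$ over a ball, depending only on $t$, that has mass at least $1/2$. By Cauchy–Schwarz, the integral on the left is bounded below. Hence $\nu$ is bounded below on compact sets, uniformly over the class.

With (i), the convex functions $\log\nu+\beta\|\cdot\|^2/2$ are locally uniformly bounded. Every sequence of them thus has a locally uniformly convergent subsequence with a convex limit. The moment bound controls the tails in $\|\cdot\|_*$ and passes to the limit by Fatou's lemma. ∎

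**Lemma A.2.** Under Assumption 2.1, for every $\eta'>0$ there is $C=C(\beta,M,\eta')$ with the following property. For any fixed query $\phi$, a truncated sample mean of $Cp$ observations is within $\eta'$ of $\mathbb E[\phi\tilde X\tilde X^\top]$ in operator norm, with probability at least $1-2/p$.

*Proof.* We use Corollary 2 of Tikhomirov (2018). Let $\xi_1,\dots,\xi_N\in\mathbb R^j$ be i.i.d., centered and isotropic, with $\mathbb E(u^\top\xi_1)^{12}\le M'$ for unit $u$, and let $N\ge2j$. Then, with probability at least $1-1/j$,
$$
\Big\|\frac1N\sum_i\xi_i\xi_i^\top-I\Big\|\le C(M')\Big(\frac{\max_i\|\xi_i\|^2}{N}+\sqrt{j/N}\Big).
$$
Set to zero the terms with $\|\tilde X\|^2>tp$. By Cauchy–Schwarz and Markov's inequality, the bias is $O(t^{-1/2})$ in operator norm. Also $cI\preceq\mathbb E\tilde X\tilde X^\top\preceq2I$ with $c=c(\beta)>0$, since Lemma A.1(iii) gives
$$
\mathbb E(u_0+u^\top X)^2\ge\|u\|^2/\beta+(|u_0|-\|u\|)_+^2 .
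$$
Write $\phi=(1+\phi)-1$. For $a\in\{1+\phi,1\}$, multiply $\sqrt a\,\tilde X\mathbf 1\{\|\tilde X\|^2\le tp\}$ by an independent random sign. For large $t$ its covariance lies between $cI/2$ and $4I$. Apply the cited bound after whitening, choosing first $t$ and then $N/p$ large. ∎

Let $F$ be bounded and measurable on $\mathbb R^d$, let $\Lambda\in\mathbb R^{d\times2d}$ have orthonormal rows, and let $\nu$ be a density of $w=(u,v)\in\mathbb R^{2d}$. Define
$$
\Delta_R^F(\nu,\Lambda)=\min_m\int(F(\Lambda w)-m(u))^2\nu(w)\,dw,
$$
where $m$ is constant on the cells of $\mathcal C_R$. Define $\Delta^F_\infty$ by allowing all measurable $m$.

**Lemma A.3.** Suppose that $\|\nu\|_*<\infty$, $\|\nu_R-\nu\|_*\to0$ and $\Lambda_R\to\Lambda$ as $R\to\infty$. Then $\Delta^F_R(\nu_R,\Lambda_R)\to\Delta^F_\infty(\nu,\Lambda)$. Moreover, for every measurable $g$ with $|g|\le1+\|w\|^2$,
$$
\int F(\Lambda_Rw)g(w)\nu_R(w)\,dw\to\int F(\Lambda w)g(w)\nu(w)\,dw .
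$$

*Proof.* Write $\Lambda_R=\Lambda O_R$ with orthogonal matrices $O_R\to I$. Rotations act continuously on $L^1$ of a centered ball. Since $F$ is bounded, it follows that
$$
\int|F(\Lambda_Rw)-F(\Lambda w)|(1+\|w\|^2)\nu(w)\,dw\to0 .
$$
This proves the second claim. We may restrict to $|m|\le\sup|F|$, so it also gives $\Delta_R^F(\nu_R,\Lambda_R)-\Delta_R^F(\nu,\Lambda)\to0$. The partitions $\mathcal C_R$ are nested and generate the Borel sets. Martingale convergence finishes the proof. ∎

## B Proofs of Section 4: The Upper Bound

### B.1 Proof of Proposition 4.1

*Step 1: The weights vary slowly.* Each $h_l$ is Lipschitz with constant $\sqrt{\eta/k}\le k^{-1/2}$. For fixed $x$, the weights form a product distribution on $\{+,-\}^l$. Therefore
$$
\sum_\omega|w_\omega(x)-w_\omega(x')|\le\sum_{j<l}|h_j(x)-h_j(x')|\le Tk^{-1/2}\|x-x'\|.
$$
This is (2), at every level.

*Step 2: Some split has a small gain.* Define
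$$
\Phi_l=\sum_{\psi\in\Psi}\ \sum_{\omega\in\{+,-\}^l}\frac{(\mathbb E[w_\omega\psi])^2}{\mathbb Ew_\omega}\in[0,|\Psi|].
$$
Let $\bar h=\mathbb E[w_\omega h_l]/\mathbb Ew_\omega$. Splitting $\omega$ increases the term indexed by $(\psi,\omega)$ by
$$
\frac{(\mathbb E[w_\omega(\psi-c_{\psi,\omega})h_l])^2}{(1-\bar h^2)\,\mathbb Ew_\omega}.
$$
By Cauchy–Schwarz, $\Phi_{l+1}-\Phi_l\ge(\mathbb E[a_{\psi,s}h_l])^2$ for every $(\psi,s)$. Some $l<T$ has $\Phi_{l+1}-\Phi_l\le|\Psi|/T=\eta^4$. Fix this level.

*Step 3: Few eigenvalues are large.* Let $(\psi,s)$ and $\Pi$ be the choices made at this level, and let $\vartheta$ be the corresponding $k$-th eigenvalue. Put $H=\|\Pi\tilde X\|^2/k$. Jensen's inequality gives $\mathbb EH^2\le C$. Moreover,
$$
0\le H-2h_l/\eta=(H-1/\eta)_+\le\eta H^2 .
$$
Since $|a_{\psi,s}|\le2$,
$$
\vartheta\le\tfrac1k\operatorname{tr}(\Pi\widehat{\mathbf M}_{\psi,s})\le\eta+\mathbb E[a_{\psi,s}H]\le\eta+\tfrac2\eta\,\eta^2+2\eta\,\mathbb EH^2\le C\eta .
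$$

*Step 4: Conclude.* Now take any $(\psi,s)$ and put $\tilde b=(0,b)$. We have $\|\widehat{\mathbf M}_{\psi,s}\|\le5$. Its eigenvectors with eigenvalue above $\vartheta_+=\max(\vartheta,0)$ lie in the span of its $k$ selected eigenvectors. Those with eigenvalue below $-\vartheta_+$ lie in the span selected for $-s$. Hence
$$
\|\mathbf M_{\psi,s}\tilde b\|\le\eta+\vartheta_++10\sqrt k\max_{v\in\mathcal V(\mathbf Q)}|v^\top b| .
$$
The second sum in (3) equals $\max_s\tilde u^\top\mathbf M_{\psi,s}\tilde b$. The first equals $\max_sb^\top\mu_s$, which is at most $\eta+\max_v|v^\top b|$. ∎

### B.2 Proof of Theorem 2.4(i)

By Section 4.2 and Lemma A.2, we may assume that all estimates have the stated accuracy. Consider any sequence of such runs with $R\to\infty$. The dimension $p\ge k$ and the law in $\mathcal P_p(K,\beta,M)$ may vary with $R$. It suffices to find a subsequence along which each loss has upper limit at most the corresponding value $\mathsf V$. Indeed, if (i) failed, a sequence of counterexamples would have no such subsequence.

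*Step 1: A terminal candidate.* If $|v^\top(\mathbf B_*-\mathbf A)e_i|\ge\lambda$ for some $v\in\mathcal V(\mathbf Q)$ and some $i$, then a child of $\mathbf A$ reduces $\|\mathbf B_*-\mathbf A\|_F^2$ by at least $\lambda^2$. The initial value is $d$. Some visited candidate therefore has all these inner products below $\lambda$.

Fix this candidate, its frame $\mathbf Q$, and the level from Proposition 4.1. Put
$$
\mathbf D=(I-\mathbf Q\mathbf Q^\top)\mathbf B_*=(I-\mathbf Q\mathbf Q^\top)(\mathbf B_*-\mathbf A).
$$
The columns of $\mathbf Q$ belong to $\mathcal V(\mathbf Q)$, so $\|\mathbf Q^\top(\mathbf B_*-\mathbf A)\|_F\le d\lambda$. Thus
$$
\|\mathbf D^\top v\|\le2d\lambda\qquad\text{for all }v\in\mathcal V(\mathbf Q). \tag{4}
$$

*Step 2: Coordinates.* Take a singular value decomposition $\mathbf D=\sum_{i\le d}\sigma_ib_io_i^\top$, with $\sigma_i$ nonincreasing and all $b_i$ orthogonal to $\mathbf Q$. Let $U=\mathbf Q^\top X$, $N_i=b_i^\top X$ and $W=(U,N)$. Then $\mathbf B_*^\top X=\Lambda_RW$, where
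$$
\Lambda_R=(\mathbf B_*^\top\mathbf Q,\ \sigma_1o_1,\dots,\sigma_do_d),\qquad\Lambda_R\Lambda_R^\top=I_d .
$$
Pass to a subsequence with $\Lambda_R\to\Lambda=(\Lambda_1,\Lambda_2)$. Let $r$ be the number of $\sigma_i$ with a positive limit. For $i\le r$ we have $b_i=\mathbf Do_i/\sigma_i$. By (4), the right side of (3) with $b=b_i$ is $O(\eta)$.

*Step 3: Subpopulations.* Let $X'$ be the component of $X$ orthogonal to $\mathbf Q,b_1,\dots,b_d$. Given $(X,Y)$, draw a label $\omega$ with probabilities $w_\omega(X')$. The density $\nu_\omega$ of $W$ given $\omega$ is a mixture of its densities given $X'$, so it lies in $\mathcal D_\beta$. The law of $Y$ given $(\omega,W)$ is $K(\cdot\mid\Lambda_RW)$.

By (2), $\sum_\omega|w_\omega(X)-w_\omega(X')|\le\eta\|W\|$. Combine this with (3) and the definition of $c_{\psi,\omega}$. For $i,j\le r$ and $q\in\{1,N_i,N_iN_j\}$, we get
$$
\mathbb E\big|\mathbb E[N_i\mid\omega]\big|=O(\eta),\qquad
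\mathbb E\big|\mathbb E[(\psi-c_{\psi,\omega})q\mid\omega]\big|=O(\eta).
$$
The variables $\mathbb E[q\mid\omega]$ are bounded in $L^1$. Hence, for every fixed $\psi$ with dyadic frequencies,
$$
\mathbb E[N_i\mid\omega]\to0\quad\text{and}\quad\operatorname{Cov}(\psi,q\mid\omega)\to0\qquad\text{in probability.} \tag{5}
$$

*Step 4: The limit.* The random densities $\nu_\omega$ satisfy $\mathbb E\int\|w\|^{12}\nu_\omega\le C$. By Lemma A.1(iv), their laws are tight for $\|\cdot\|_*$. By the theorems of Prokhorov and Skorokhod, we may assume along a subsequence that they converge almost surely to a random density $\nu$. Fatou's lemma and Lemma A.1(iv) show that, almost surely, $\nu$ has a finite twelfth moment and lies in $\mathcal D_\beta$. Fatou's lemma also gives $\mathbb E\int ww^\top\nu\preceq I$.

Fix a realization of $\nu$, and let $W\sim\nu$ and $Y\mid W\sim K(\cdot\mid\Lambda W)$. Apply Lemma A.3 to the real and imaginary parts of $F(z)=\int e^{\mathrm i\tau y}K(dy\mid z)$. By (5), almost every $\nu$ satisfies
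$$
\mathbb E_\nu N_i=0,\qquad\mathbb E_\nu\big[e^{\mathrm i(\xi^\top U+\tau Y)}(q-\mathbb E_\nu q)\big]=0
$$
for all dyadic $(\xi,\tau)$, and hence for all $(\xi,\tau)$. Uniqueness of Fourier transforms gives $\mathbb E_\nu[q\mid U,Y]=\mathbb E_\nu q$. So (1) holds under $\nu$ for $(N_1,\dots,N_r)$.

*Step 5: A finite mixture.* The mean of an integrable random vector lies in the convex hull of any set that contains the vector almost surely. Apply this to $\big(\int ww^\top\nu,\ \Delta_\infty^f(\nu,\Lambda)\big)$, omitting the last entry if prediction is not considered. We obtain a finite mixture of realizations from Step 4 with the same mean.

Discard the coordinates $N_i$ with $i>r$, whose columns in $\Lambda$ vanish. The result is a $\beta$-mask. Therefore
$$
\|\Lambda_2\|_F^2\le\mathsf V_{\rm sub},\qquad\mathbb E\,\Delta_\infty^f(\nu,\Lambda)\le\mathsf V_{\rm pred}.
$$

*Step 6: The losses.* Since $\widehat V$ contains the span of $\mathbf Q$,
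$$
\ell_{\rm sub}(\widehat V)\le\|\mathbf D\|_F^2\to\|\Lambda_2\|_F^2 .
$$
For prediction, the objective in step 4 of the algorithm equals a constant plus $\sum_\omega\mathbb E[w_\omega(X)(f(\mathbf B_*^\top X)-m_\omega(\mathbf Q^\top X))^2]$. By Jensen's inequality, this sum bounds the loss of the associated predictor. Compare the selected choice with the frame and level of Step 1, and replace $w_\omega(X)$ by $w_\omega(X')$. This gives
$$
\ell_{\rm pred}(\widehat g)\le\mathbb E\,\Delta^f_R(\nu_\omega,\Lambda_R)+O(\eta).
$$
By Lemma A.3 and bounded convergence, the right side tends to $\mathbb E\,\Delta^f_\infty(\nu,\Lambda)$. ∎

### B.3 Proof of Corollary 2.5

For a frame $\widehat{\mathbf B}$, the stated loss equals $\ell_{\rm sub}(\operatorname{span}\widehat{\mathbf B})$. The second claim thus follows from Theorem 2.4(ii).

Suppose $\mathsf V_{\rm sub}=0$, and consider again a sequence of runs with $R\to\infty$. For any sequence of frames, define $W$ and $\Lambda_R$ as in Step 2, and let $\nu_R$ be the density of $W$. Along a subsequence, $(\nu_R,\Lambda_R)\to(\nu,\Lambda)$ with $\nu>0$.

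Put $F_j(z)=\int\varphi_j(y)K(dy\mid z)$. Up to a term that does not depend on the frame, the criterion in step 5 of the algorithm is $\sum_{j\le R}2^{-j}\Delta_R^{F_j}(\nu_R,\Lambda_R)$. By Lemma A.3, this tends to $\sum_j2^{-j}\Delta_\infty^{F_j}(\nu,\Lambda)$.

For the terminal frames, $\Lambda_2=0$ by Step 5 of Appendix B.2, so the limit is zero. It is then zero for the selected frames too. For their limit $\Lambda$, the law $K(\cdot\mid\Lambda_1u+\Lambda_2v)$ is therefore almost everywhere a function of $u$ alone. A standard Gaussian $W$ makes $N$ independent of $(U,Y)$ and gives a mask with this $\Lambda$. Hence $\Lambda_2=0$, and the loss of the selected frames tends to zero. ∎

## C Proof of Theorem 2.4(ii): The Lower Bound

Fix a mask whose value is within $\delta/2$ of the relevant supremum. If $r=0$ there is nothing to prove, so let $r\ge1$. Constants may depend on the mask. Put
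$$
m=\lfloor(p-d)/r\rfloor,\qquad\alpha=\varepsilon/6<1/10,\qquad t_0=m^{-1/2+\alpha}.
$$

*Step 1: The hard laws.* Let $G\in\mathbb R^{m\times r}$ and $G_0\in\mathbb R^{p-d-mr}$ be independent standard Gaussians, independent of the mask. Lemma A.1(iii) gives $\Sigma_\omega\succeq I/\beta$. Put $\zeta=\Sigma_\omega^{-1/2}N$. For a unit vector $\theta\in\mathbb R^m$, define $P_\theta$ by
$$
\Xi=\theta\zeta^\top+(I-\theta\theta^\top)G,\qquad X=(U,\ \Xi\Sigma_\omega^{1/2},\ G_0)\in\mathbb R^p .
$$
The reference law $P_0$ uses $\Xi=G$ instead. We regard these as laws of $(\omega,U,Y,G_0,\Xi)$ and write $\mathcal F=\sigma(\omega,U,Y,G_0)$.

Given $\omega$, a fixed rotation of $X$ under $P_\theta$ consists of $W$, then $m-1$ independent $\mathcal N(0,\Sigma_\omega)$ vectors, then $G_0$. Its density lies in $\mathcal D_\beta$, and so does the mixture over $\omega$. Its second-moment matrix is block diagonal, with blocks $\mathbb EWW^\top$, copies of $\mathbb E\Sigma_\omega$, and $I$. Each block is at most the identity. Twelfth moments are bounded by some $M$ independent of $p$ and $\theta$.

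Finally, $N=(\Xi\Sigma_\omega^{1/2})^\top\theta$, so $Z=\mathbf B_\theta^\top X$ for some $\mathbf B_\theta\in\mathrm{St}(p,d)$. Thus the law of $(X,Y)$ under $P_\theta$ belongs to $\mathcal P_p(K,\beta,M)$.

*Step 2: Hermite components.* Let $\bar\zeta=\zeta\mathbf 1\{\|\zeta\|\le m^{1/5}\}$, and define $\bar P_\theta$ by using $\bar\zeta$ in $\Xi$. The two constructions differ with probability $O(m^{-12/5})$. With $H_\kappa$ the orthonormal Hermite polynomials on $\mathbb R^r$, set
$$
L_\theta^{(j)}=\sum_{|\kappa|=j}\mathbb E[H_\kappa(\bar\zeta)\mid\mathcal F]\,H_\kappa(\Xi^\top\theta),\qquad
c_j=\sum_{|\kappa|=j}\mathbb E\big(\mathbb E[H_\kappa(\bar\zeta)\mid\mathcal F]\big)^2 .
$$
Under $P_0$, components of different degrees are orthogonal, and $\mathbb E_0[L_\theta^{(j)}L_{\theta'}^{(j)}]=c_j(\theta^\top\theta')^j$.

Without truncation, (1) would give $c_1=c_2=0$. The twelfth moment bound therefore gives $c_1+c_2=O(m^{-8/5})$. Let $\Gamma_i(t)=\sum_{j\ge i}c_jt^j$. Mehler's formula states that, for $0\le t<1$,
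$$
\sum_\kappa t^{|\kappa|}H_\kappa(x)^2=(1-t^2)^{-r/2}e^{t\|x\|^2/(1+t)} .
$$
This sum is bounded at $t=(2+\|x\|^2)^{-1}$. For smaller $t$, its terms of degree at least $i$ thus sum to at most $Ct^i(2+\|x\|^2)^i$. For large $m$, this applies to $t=t_0$ and $x=\bar\zeta$. Jensen's inequality, with $i=3$ and $i=5$, now gives
$$
\Gamma_1(t_0)\le Ct_0^3,\qquad\Gamma_5(t_0)\le Ct_0^5,\qquad\Gamma_1(t)\le(1-t^2)^{-r/2}e^{tm^{2/5}}. \tag{6}
$$

*Step 3: Averaging over directions.* For independent uniform $\theta,\theta'$, the density of $\gamma=\theta^\top\theta'$ is at most $C\sqrt m(1-\gamma^2)^{(m-3)/2}$. By (6), for large $m$,
$$
\mathbb E[\Gamma_1(|\gamma|)\mathbf 1\{|\gamma|>t_0\}]\le C\sqrt m\int_{t_0}^1e^{-(m-3-r)t^2/2+tm^{2/5}}dt\le e^{-m^{2\alpha}/4}.
$$
Let $\Theta$ be a subset of the sphere with measure at least $e^{-m^\alpha}$. Let $L^{(j)}_\Theta$ and $\bar P_\Theta$ be the averages over $\theta\in\Theta$. Then, for $i\ge1$,
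$$
\sum_{j\ge i}\mathbb E_0(L_\Theta^{(j)})^2\le\Gamma_i(t_0)+e^{2m^\alpha-m^{2\alpha}/4}. \tag{7}
$$
In particular, $\sum_{j\ge0}L^{(j)}_\Theta$ converges in $L^2(P_0)$. It is the density of $\bar P_\Theta$ with respect to $P_0$. Indeed, given $\mathcal F$, the signed measure it defines and $\bar P_\Theta$ agree on all polynomials in $\Xi$, and both have exponential moments.

For a function $g$ bounded by a quadratic in $X$, define
$$
\rho^{(i)}_\theta(g)=\bar{\mathbb E}_\theta g-\sum_{j<i}\mathbb E_0[gL_\theta^{(j)}].
$$
Outside a set of $\theta$ of measure at most $4e^{-m^\alpha}$, we have
$$
|\rho^{(1)}_\theta(g)|\le Ct_0^{3/2}\|g\|_{L^2(P_0)},\qquad|\rho^{(5)}_\theta(g)|\le Ct_0^{5/2}\|g\|_{L^2(P_0)}. \tag{8}
$$
Otherwise one of these bounds would fail with a fixed sign on a set $\Theta$ of measure at least $e^{-m^\alpha}$. Averaging over $\Theta$ and applying Cauchy–Schwarz would then contradict (6) and (7).

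*Step 4: Scalar answers.* Fix a query $\phi$. Let $\mu_\theta$ and $\mu_0$ be its means, and put $v_\theta=\mu_\theta(1-\mu_\theta)$ and $x=|\mu_\theta-\mu_0|$. Apply (8) to $g=\phi-\mu_0$ and add the truncation error. With $\Delta=C't_0^3$,
$$
x\le\Delta+\sqrt{\Delta\,\mu_0(1-\mu_0)}\le\Delta+\sqrt{\Delta(v_\theta+x)} .
$$
Hence $x\le3\Delta+2\sqrt{\Delta v_\theta}$. Since $n\le p^{3/2-6\alpha}$, we have $\Delta\le1/(16n)$ for large $p$. So $\mu_0$ is an admissible scalar answer under $P_\theta$.

*Step 5: Matrix answers.* For a unit vector $\tilde u$, put $q=(\tilde u^\top\tilde X)^2$. Then
$$
\mathbb E_\theta[\phi q]-\mathbb E_0[\phi q]=(\mathbb E_\theta-\bar{\mathbb E}_\theta)[\phi q]+\sum_{j=1}^4\mathbb E_0[\phi qL_\theta^{(j)}]+\rho_\theta^{(5)}(\phi q).
$$
We bound each term uniformly in $\tilde u$.

By Cauchy–Schwarz, the truncation term is $O(m^{-6/5})$, and the terms $j=1,2$ are $O(m^{-4/5})$.

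For the last term, apply (8) to each of the $(p+1)^2$ entries of $\phi\tilde X\tilde X^\top$. The Frobenius norm gives the bound $Cpt_0^{5/2}=O(p^{-1/4+5\alpha/2})$.

Now let $j\in\{3,4\}$. Given $\mathcal F$, the product $qL_\theta^{(j)}$ is a polynomial of degree at most six in $\Xi$. Its squared $L^2(P_0)$ norm is at most $C\,\mathbb E[(1+\|U\|^4)(1+\|\zeta\|^8)]\le C$. Its average over $\Xi^\top\theta$, with all other variables fixed, is zero, because $q$ has degree less than $j$.

Let $\phi_6$ be the orthogonal projection of $\phi$ onto polynomials of degree at most six in $\Xi$ with $\mathcal F$-measurable coefficients. We may replace $\phi$ by $\phi_6$ minus its average over $\Xi^\top\theta$. The Gaussian Poincaré inequality in these $r$ coordinates gives
$$
|\mathbb E_0[\phi qL_\theta^{(j)}]|\le C(\theta^\top\mathbf J\theta)^{1/2},\qquad\mathbf J=\mathbb E_0[(\nabla_\Xi\phi_6)(\nabla_\Xi\phi_6)^\top]\in\mathbb R^{m\times m}.
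$$
The matrix $\mathbf J$ does not depend on $\theta$ or $\tilde u$, and $\operatorname{tr}\mathbf J\le6\,\mathbb E_0\phi_6^2\le6$. Outside a set of measure $2me^{-m^{2\alpha}/2}$, every coordinate of $\theta$ in an eigenbasis of $\mathbf J$ is at most $t_0$ in absolute value. These two terms are then $O(t_0)$.

The total is $O(p^{-1/4+5\alpha/2})$, whereas $\sqrt{p/n}\ge p^{-1/4+3\alpha}$. Thus, for large $p$, both parts of the answer computed from $P_0$ are admissible under $P_\theta$, outside a set of $\theta$ of measure $Cp^2e^{-m^\alpha}$.

*Step 6: The losses.* Draw $\theta$ uniformly. Answer from $P_0$ whenever this is admissible, and exactly otherwise. Fix the algorithm's random seed. The run in which all answers come from $P_0$ does not depend on $\theta$. By a union bound over its at most $e^{p^{\alpha/2}}$ queries, the actual run equals this one with probability $1-o(1)$. Both losses are bounded, so it suffices to consider an output independent of $\theta$.

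Given $\widehat V$, enlarge it to contain the $U$-coordinates. Its remaining part has dimension at most $\sqrt p$. Outside the $U$-coordinates, column $i$ of $\mathbf B_\theta$ is $\theta\lambda_i^\top$, where $\lambda_i^\top$ is row $i$ of $\Lambda_2$. Its projection onto that remaining part has expected squared norm at most $\|\lambda_i\|^2\sqrt p/m$. Hence the average of $\ell_{\rm sub}$ over $\theta$ is at least $(1-o(1))\|\Lambda_2\|_F^2$.

Given $\widehat g$, apply Step 4 to the query $(y-\widehat g(x))^2$. Under $P_0$, the variables $X$ and $Y$ are independent given $(\omega,U)$. For all but a vanishing fraction of $\theta$,
$$
\mathbb E_\theta(Y-\widehat g)^2\ge\mathbb E_0(Y-\widehat g)^2-o(1)\ge\mathbb E(Y-\mathbb E[Y\mid\omega,U])^2-o(1).
$$
Subtracting $\mathbb E(Y-f(Z))^2$ gives $\ell_{\rm pred}\ge\mathbb E(f(Z)-\mathbb E[Y\mid\omega,U])^2-o(1)$.

In both cases, average over the seed and choose a $\theta$ whose expected loss is at least the average. ∎

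## D Proofs of Section 5: Examples

For additive Gaussian noise, (1) remains true with $Y$ replaced by $f(Z)$. To see this, test (1) against $e^{\mathrm i(v^\top U+\tau Y)}$ and divide by the characteristic function of the noise.

### D.1 Proof of Proposition 5.1

Take a mask with $\Lambda_2\ne0$, and let $E$ be the range of $\Lambda_2$. We have $\mathbb E\|\Lambda_2N\|^2\le\|\Lambda_2\|_F^2\le\dim E$. So some value of $\omega$ has $\mathbb E[\|\Lambda_2N\|^2\mid\omega]\le\dim E$. Condition on it.

Any $z\in E^\perp$ equals $\Lambda_1u$ for $u=\Lambda_1^\top z$. Suppose a value $y$ of $f$ on $z+E$ is not attained within distance $\sqrt{\dim E}$ of $z$. For small $t>0$, the event $\{\|U-u\|<t,\ |f(Z)-y|<t\}$ has positive probability and forces $\|\Lambda_2N\|^2>\dim E$. This contradicts (1). ∎

*The benchmark links.* We check that no subspace $E$ has the stated property.

- The links $z_1(z_1+z_2+1)$ and $z_1z_2+\sin z_1+e^{-z_2^2/2}$ are unbounded on some translate of every $E$.
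- The link $e^{-z_1^2}+z_2/2$ is unbounded on $E$ unless $E=\mathbb Re_1$, where its infimum is not attained.
- The link $z_1/(0.5+(z_2+1)^2)$ is unbounded on $E$ if $e_1\in E$. Its infimum on $e_1+\mathbb Re_2$ is not attained. For any other line $E$, take $z\in E^\perp$ with $z_1>1$. The link is positive within distance one of $z$, but takes negative values on $z+E$.
- The link $\sin z_1+\frac12\cos2z_2$ has no minimizer within distance $\sqrt2$ of the origin. On a line $\{tv\}$ with $\|v\|=1$ and $v_1\ge0$, its minimum over $|t|\le1$ is at $t=-1$, and it is smaller just beyond that point.

### D.2 Proof of Proposition 5.2

(i) Suppose a mask has $\Lambda_2\ne0$. Condition on a value of $\omega$ with $\Sigma_\omega\le1$. Let
$$
A_t=\{|U|<t,\ \operatorname{dist}(aZ,\pi+2\pi\mathbb Z)<t\}.
$$
This event is determined by $(U,\cos aZ)$, so $\mathbb E[(N^2-\Sigma_\omega)\mathbf 1_{A_t}\mid\omega]=0$.

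Recall that $|\Lambda_2|\le1$ and $\pi/a\ge1$. The two components of $A_t$ near $aZ=\pm\pi$ have probability $O(t^2)$, and on them $N^2-\Sigma_\omega\ge-O(t)$. On all other components, $N^2-\Sigma_\omega\ge1$ for small $t$. The component near $aZ=3\pi$ has probability at least $ct^2$, because the density is positive and continuous. The expectation is therefore positive for small $t$, a contradiction.

(ii) We use the classical construction from dithered quantization (Gray and Stockham, 1993). Let $N$ be the sum of three independent uniform variables on $[-\pi/a,\pi/a]$ and an independent centered Gaussian of variance $1-\pi^2/a^2$. Then $N$ has mean zero, variance one and a density in $\mathcal D_\beta$.

Its characteristic function has a triple zero at each nonzero multiple of $a$. Hence $N$ and $N^2-1$ are orthogonal to $e^{\mathrm ijaN}$ for all $j\in\mathbb Z$, and so to every bounded function of $\cos aN$. An independent standard Gaussian $U$ and $\Lambda=(0,1)$ complete the mask. ∎

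### D.3 Proof of Proposition 5.3

Let $A=(-a,\infty)^2$.

(i) We show that every mask has $\Lambda_2=0$, which makes both values zero.

Suppose first that $\Lambda_2$ has rank one, with range $\mathbb Rv$. Given $(\omega,U)$, the vector $Z$ has a positive density on the line $\Lambda_1U+\mathbb Rv$. The range of $\Lambda_1$ contains $v^\perp$, so these lines cover the plane.

- If $v_1v_2\ge0$, then for a nonempty open set of values of $U$ the line meets $A$ in a half-line. The conditional means given $Y=0$ and $Y=1$ then differ, contradicting (1).
- If $v_1v_2<0$, choose $e\perp v$ with positive entries. When $\Lambda_1U$ is near $te$ with $t$ large, the event $Y=0$ has positive conditional probability and forces $\|\Lambda_2N\|\ge ct$. This contradicts (1).

Suppose next that $\Lambda_2$ has rank two. Then $Y=1$ has positive probability given $(\omega,U)$, and $\Lambda_1U=\mathbb E[Z\mid\omega,U,Y=1]\in A$ almost surely. The closure of $A$ contains no line, so $\Lambda_1=0$ and $a>0$.

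Given $\omega$ and $Y=0$, the vector $Z$ is centered and $\min(Z_1,Z_2)<-a$ almost surely. Since $|Z_1-Z_2|=Z_1+Z_2-2\min(Z_1,Z_2)$, the conditional mean of $|Z_1-Z_2|$ exceeds $2a$. By (1), $\mathbb E[(Z_1-Z_2)^2\mid\omega]>4a^2$ for every $\omega$. But $\mathbb E(Z_1-Z_2)^2\le2$. Thus $0<a<1/\sqrt2$, contrary to the hypothesis.

(ii) We first find finitely supported laws with mean zero and identity covariance, one in $A$ and one in the interior of $A^c$.

- In $A$, take independent centered coordinates supported on $\{-a/2,\,2/a\}$.
- In $A^c$, fix $0<t<1-\sqrt2a$. Let $S$ be a uniform sign and $S'$ an independent centered variable on $\{t,-1/t\}$. Take $(S'+S,\,S'-S)/\sqrt2$.

Shrinking slightly and adding small uniform noise gives absolutely continuous laws $\mu_1,\mu_0$ on the same open sets, with the same first two moments.

Let $\mathbf q$ list the monomials of degree at most two. Consider the convex cone of vectors $\big(\int_A\mathbf q\,d\mu,\ \int_{A^c}\mathbf q\,d\mu\big)$, where $\mu$ is a finite nonnegative combination of nondegenerate Gaussians. We claim that it contains $\frac12\big(\int\mathbf q\,d\mu_1,\ \int\mathbf q\,d\mu_0\big)$.

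Otherwise, separation gives polynomials $q_1,q_0$ of degree at most two, not both zero, such that
$$
\int q_1\,d\mu_1+\int q_0\,d\mu_0\le0\le\int_Aq_1\,d\mu+\int_{A^c}q_0\,d\mu
$$
for all such $\mu$. Concentrating $\mu$ at a point shows that $q_1\ge0$ on $A$ and $q_0\ge0$ on the interior of $A^c$. The left side is then positive by absolute continuity, a contradiction.

So there is a finite Gaussian mixture for $N$ under which $Y=\mathbf 1_A(N)$ is a fair coin, and $N$ has mean zero and identity covariance given $Y$. Its density lies in $\mathcal D_\beta$ for all large $\beta$. With an independent standard Gaussian $U$ and $\Lambda=(0,I_2)$, this is a mask with values $2$ and $1/4$. Both are the largest possible. ∎
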